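\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ft}{\widetilde F}

\title[Convergence to minima for almost every cost function]{Convergence to minima of Gradient Descent for almost every cost function with Lipschitz gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The standard setting for Gradient Descent (GD) is a cost function with Lipschitz gradient. The known theorems on avoidance of saddle points need more: $C^2$ regularity near the saddle, or a structure, such as semi-algebraicity, which supplies smooth manifolds. Without this, even a saddle point with invertible Hessian can attract an open set. We show that such behaviour is exceptional. Here ``almost every function'' is meant in the sense of prevalence.

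{\bf Theorem.} Fix any parameters for Backtracking GD. For almost every $f:\R^k\to\R$ with locally Lipschitz gradient, and almost every initial point, the iterates either tend to infinity or converge at a linear rate to a {\bf local minimum} with quadratic growth.

The same holds for Standard GD with learning rate below $2/L$, where $L$ is a global Lipschitz constant of $\nabla f$. It also holds for the proximal gradient method on $f+g$ with learning rate below $1/L$, where $g$ is an {\bf arbitrary} proper lower semicontinuous function bounded from below. This includes Projected GD on an arbitrary closed set. The proof replaces the stable manifold theorem by quantitative differentiation of Lipschitz maps at randomly chosen scales.
\end{abstract}
\maketitle

\section{Introduction}
Truong \cite{T} asks whether GD converges to a minimum in most cases, and argues that the answer should cover cost functions as general as possible. His main theorem treats functions with locally Lipschitz gradient, but the only limits which it excludes are saddle points near which the function is $C^2$. This paper answers the question for almost every function in the whole class, and also for constrained and nonsmooth problems.

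\subsection{Gradient descent methods}
Let $C^{1,1}$ be the Banach space of functions on $\R^k$ with Lipschitz gradient, normed by $|f(0)|+\|\nabla f(0)\|+\Lip(\nabla f)$. Let $C^{1,1}_{loc}$ be the Fr\'echet space of functions with locally Lipschitz gradient. We study two methods.

{\bf (B) Backtracking GD.} Fix $0<\alpha,\beta<1$ and a bounded continuous function $h:\R^k\to(0,\infty)$. Put $x_{n+1}=x_n-\delta_n\nabla f(x_n)$, where $\delta_n$ is the largest $\delta\in\{\beta^jh(x_n):j\geq0\}$ satisfying Armijo's condition \cite{A}
\[
f(x_n-\delta\nabla f(x_n))\leq f(x_n)-\alpha\delta\|\nabla f(x_n)\|^2.
\]
A constant $h$ gives the usual, unmodified line search. If $h\equiv\delta$ and $\alpha\leq1-\delta\Lip(\nabla f)/2$, we get Standard GD. If $h$ is smooth and so small that the first trial always succeeds, we get the continuous version of \cite{T}.

{\bf (P) Proximal GD.} Fix $\delta>0$ and a lower semicontinuous function $g:\R^k\to(-\infty,\infty]$, bounded from below and not identically $\infty$. Put $x_{n+1}=\Pi(x_n-\delta\nabla f(x_n))$, where $\Pi$ is any fixed Borel map with
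\[
\Pi(w)\in\operatorname*{argmin}_y\Big(g(y)+\frac{1}{2\delta}\|y-w\|^2\Big).
\]

The objective is $F=f$ in case (B) and $F=f+g$ in case (P).

\subsection{Saddle points without a continuous Hessian}
A subset of a complete metric vector space is {\bf shy} if it lies in a Borel set all of whose translates are null for some compactly supported probability measure. A property holds for {\bf almost every} element if it fails only on a shy set \cite{C,HSY}. Countable unions of shy sets are shy. In finite dimension the shy sets are the Lebesgue null sets.

The functions which are $C^2$ on a given open ball form a proper closed subspace of $C^{1,1}$, hence a shy set. So almost every $f\in C^{1,1}$ is $C^2$ near no point, and the saddle avoidance theorems of \cite{LSJR,PP,T,MB1} say nothing about it.

Sard's theorem for Lipschitz maps does give, generically, an invertible Hessian at every critical point. But this does not control the dynamics. Example 1 in Section \ref{SecEx} has a saddle point with invertible Hessian which attracts an open set, for all small learning rates.

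\subsection{The main results}
\begin{definition}
A point $p$ with $F(p)<\infty$ is a {\bf strong local minimum} if $F(x)\geq F(p)+c\|x-p\|^2$ near $p$, for some $c>0$. A sequence has {\bf property (M)} if either $\|x_n\|\to\infty$, or $\|x_n-p\|=O(\theta^n)$ for some $\theta<1$ and some strong local minimum $p$.
\end{definition}

In the theorems below $F$ does not increase along the sequence. Hence the first alternative cannot occur when $F$ has compact sublevel sets.

\begin{theorem}\label{ThmB}
Fix $\alpha,\beta$ and $h$. For almost every $f\in C^{1,1}_{loc}$, the sequence {\rm(B)} has property {\rm(M)} for almost every $x_0\in\R^k$. The same is true with $C^{1,1}$ or $C^2$ in place of $C^{1,1}_{loc}$.
\end{theorem}

\begin{theorem}\label{ThmP}
Fix $g,\delta$ and $\Pi$. For almost every $f$ in the open set $\{f\in C^{1,1}:\delta\Lip(\nabla f)<1\}$, the sequence {\rm(P)} has property {\rm(M)} for almost every $x_0\in\R^k$.
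\end{theorem}

Both follow from a stronger statement: one small random perturbation works for every problem and every initial point.

\begin{theorem}\label{ThmMain}
For each $\eta>0$ there is a random $C^2$ function $\varphi$ on $\R^k$, whose law depends only on $k$ and $\eta$ and whose $C^{1,1}$ norm is at most $C_k\eta$, with the following property. Let $f_0\in C^{1,1}_{loc}$ and $x_0\in\R^k$ be arbitrary, and put $f=f_0+\varphi$.

(i) For every $\alpha,\beta,h$, almost surely the sequence {\rm(B)} has property {\rm(M)}.

(ii) For every $g,\delta,\Pi$, almost surely on the event $\delta\Lip(\nabla f)<1$, the sequence {\rm(P)} has property {\rm(M)}.
\end{theorem}

{\bf Remarks.} No strict saddle property, \L ojasiewicz inequality or definability is assumed. The function $g$ need not be convex or weakly convex. The iteration maps may be discontinuous and may collapse open sets. The $C^2$ case of Theorem \ref{ThmB} shows that the conclusion of the conjecture of Truong and Nguyen (\cite[Conjecture 5.1]{TN}, restated in \cite{T}) holds for almost every $C^2$ function, whatever the parameters.

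Here is the idea of the proof. The function $\varphi$ is a sum of layers. The $m$-th layer consists of independent bumps of width about $r_m$ and slope about $\eps_mr_m$. For $\varphi$ to be $C^2$ we need $\sum\eps_m<\infty$. Differentiability of $\nabla f_0$ at a saddle only gives an error $o(r_m)$, with no rate, and this error can swamp the layer.

However, at almost every point a Lipschitz map is very close to affine at most scales. We therefore choose the $r_m$ at random in long windows, which makes the error $o(\eps_mr_m)$ whatever $f_0$ is. The iterates cannot return close to their own past, so the bumps which they meet near the saddle are new. We deduce that each layer, on its own, prevents convergence to the saddle with probability bounded from below. A zero-one law finishes the proof.

\subsection{Plan of the paper}
Section 2 contains the proofs and two examples. Section 3 lists what remains open. The Appendix compares the results with earlier work and records the origin of the tools.

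\section{Proofs of the main results and some examples}
We use the following facts about a locally Lipschitz map $\R^k\to\R^k$; see \cite{EG}. It is differentiable almost everywhere, and its derivative vanishes almost everywhere on any given level set. It sends null sets, and also the set where its derivative is singular, to null sets.

For a map $Y$ on $\R^k$ put
\[
A_Y(z,r)=\frac1r\ \inf_{\ell\text{ affine}}\ \sup_{\|z'-z\|\leq r}\|Y(z')-\ell(z')\|.
\]
The first lemma is a known consequence of Dorronsoro's theorem \cite{D}. We include the short proof.

\begin{lemma}\label{LemFlat}
If $Y:\R^k\to\R^d$ is locally Lipschitz, then $\sum_{j\geq0}A_Y(z,2^{-j})^{k+2}<\infty$ for almost every $z$.
\end{lemma}
\begin{proof}
Using a cutoff, we may assume that $Y$ is $L$-Lipschitz with compact support. Let $\chi\geq0$ be a mollifier and $Y_r$ the mollification of $Y$ at scale $r$. Put $E(w)=Y(z+w)-Y(z)-DY_r(z)w$, and let $\gamma(z,r)$ be the average of $r^{-2}\|E(w)\|^2$ over $\|w\|\leq r$. For such $w$,
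\[
\big|e^{i\langle w,\xi\rangle}-1-i\langle w,\xi\rangle\widehat\chi(r\xi)\big|\leq C\min\{r^2\|\xi\|^2,1\}.
\]
By Plancherel's theorem,
\[
\int\gamma(z,r)\,dz\leq C\int\|\xi\|^2\|\widehat Y(\xi)\|^2\min\{r\|\xi\|,(r\|\xi\|)^{-1}\}^2\,d\xi.
\]
The sum of the right hand side over $r=2^{-j}$ is at most $C\|DY\|_{L^2}^2$. Hence $\sum_j\gamma(z,2^{-j})<\infty$ almost everywhere.

The map $E$ is $2L$-Lipschitz and $E(0)=0$. If the maximum of $\|E\|$ on the ball $\|w\|\leq r$ is $br$, then $\|E\|\geq br/2$ on a fraction at least $(b/8L)^k$ of this ball. Thus $A_Y(z,r)^{k+2}\leq b^{k+2}\leq C\gamma(z,r)$.
\end{proof}

\subsection{A common form for the two methods}
In case (B), put $P=Q=\mathrm{id}$, $R=\nabla f$, $\Ft=f$, $z_n=x_n$ and $t_n=1/\delta_n$.

In case (P), let $G$ be the closed convex hull of $g+\|\cdot\|^2/(2\delta)$, and put
\[
P=(\mathrm{id}+\partial G)^{-1},\qquad Q=\mathrm{id}-P,\qquad \Ft=f+G-\frac{\|\cdot\|^2}{2\delta}\leq F,
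\]
\[
R(z)=\nabla f(P(z))-P(z)/\delta+Q(z),\qquad t_n=1.
\]
By Moreau's theorem (see \cite{RW}), $P$ is defined on all of $\R^k$, is $1$-Lipschitz, and is the gradient of a convex function. Also $Q(z)\in\partial G(P(z))$. Note that $P$ and $Q$ do not depend on $f$.

Let $w_n=x_n/\delta-\nabla f(x_n)$. The point $x_{n+1}$ minimises $g(y)+\|y\|^2/(2\delta)-\langle w_n,y\rangle$. Therefore $w_n\in\partial G(x_{n+1})$ and $\Ft(x_{n+1})=F(x_{n+1})$. We put $z_{n+1}=x_{n+1}+w_n$, so that $Q(z_{n+1})=w_n$ and $R(z_{n+1})=w_n-w_{n+1}$.

In both cases $R$ is locally Lipschitz, and for $n\geq1$
\begin{equation}\label{EqIter}
x_n=P(z_n),\qquad R(z_n)+t_n\big(Q(z_{n+1})-Q(z_n)\big)=0.
\end{equation}
A zero $z$ of $R$ is {\bf non-degenerate} if $P$ and $R$ are differentiable at $z$ and $DR(z)$ is invertible. We then write
\[
p=P(z),\qquad S=DP(z),\qquad M=DQ(z),\qquad N=DR(z).
\]
Near such a zero $\|z'-z\|\leq C\|R(z')\|$, so it is isolated.

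In the next two lemmas we assume, in case (P), that $L=\Lip(\nabla f)<1/\delta$.

\begin{lemma}\label{LemSecond}
Let $z$ be a non-degenerate zero of $R$. Either $p$ is a strong local minimum of $\Ft$, or $S\neq0$ and $MN^{-1}$ has a real eigenvalue $\nu_0\leq0$.
\end{lemma}
\begin{proof}
The derivative of a gradient is symmetric wherever it exists. Case (B) thus follows from Taylor's formula. In case (P), $S$ is symmetric, $0\leq S\leq I$ and $M=I-S$. With $\rho=L+1/\delta$ we have, for all $y,z'$,
\begin{equation}\label{EqSub}
\Ft(y)\geq\Ft(P(z'))+\langle R(z'),y-P(z')\rangle-\frac\rho2\|y-P(z')\|^2.
\end{equation}
Let $W=\Ft\circ P$. Applying (\ref{EqSub}) in both directions gives, locally,
\[
W(z'')-W(z')=\langle R(z'),P(z'')-P(z')\rangle+O(\|z''-z'\|^2).
\]
So the increment of $W$ along a segment is $\int\langle R,dP\rangle$. On the segment from $z+\zeta$ to $z+\zeta'$, replace $R$ by its linearisation at $z$, integrate by parts, and then linearise $P$. Since $P$ is Lipschitz, this gives
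\[
W(z+\zeta')-W(z+\zeta)=\tfrac12\langle N(\zeta+\zeta'),S(\zeta'-\zeta)\rangle+o(\|\zeta\|^2+\|\zeta'\|^2).
\]
In particular $W(z+\zeta)-W(z)=\frac12\langle\zeta,SN\zeta\rangle+o(\|\zeta\|^2)$. Comparing these two formulas shows that $SN$ is symmetric.

Suppose that $SN$ is positive semidefinite. For $x$ near $p$, let $y$ minimise $\Ft(y)+\rho\|y-x\|^2$. Comparison with $y=p$, together with (\ref{EqSub}) at $z'=z$, gives $\|y-p\|\leq4\|x-p\|$. The optimality condition says that $y=P(z+\zeta)$ and $R(z+\zeta)=2\rho(x-y)$, for some $\zeta=O(\|x-p\|)$. These two equations also give $\|x-p\|=O(\|\zeta\|)$. Now
\[
\Ft(x)\geq W(z+\zeta)+\frac{\|R(z+\zeta)\|^2}{4\rho}\geq\Ft(p)+\frac{\|N\zeta\|^2}{4\rho}+o(\|\zeta\|^2).
\]
As $N$ is invertible, $p$ is a strong local minimum of $\Ft$.

Suppose that $SN$ is not positive semidefinite. Then $S\neq0$. The matrix $B=M-N$ is the derivative of $P/\delta-\nabla f\circ P$, so $\langle S\zeta,B\zeta\rangle\geq(1/\delta-L)\|S\zeta\|^2$. The matrices $SM\geq0$ and $SB=SM-SN$ are symmetric with range in $U=\operatorname{range}S$, and $SB$ is positive definite on $U$. Hence the minimum $\theta$ of $\langle\zeta,SM\zeta\rangle/\langle\zeta,SB\zeta\rangle$ on $U\setminus\{0\}$ lies in $[0,1)$. A minimiser satisfies $SM\zeta=\theta SB\zeta$. Transposing, $e=S\zeta\neq0$ satisfies $e^TM=\theta e^T(M-N)$. So $\nu_0=-\theta/(1-\theta)$ is an eigenvalue of $MN^{-1}$.
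\end{proof}

The next lemma gives convergence. It also shows that the sequence stays away from its own past.

\begin{lemma}\label{LemConv}
Assume that all zeros of $R$ are non-degenerate and that $\|x_n\|\not\to\infty$. Then $z_n$ converges to a zero $z$ of $R$, $x_n$ converges at a linear rate to $p=P(z)$, and $\Ft(p)=F(p)$. Moreover, there is $K$ such that
\begin{equation}\label{EqAvoid}
\|z_j-z\|\leq K\min\{\|x_j-x_i\|,\|x_i-p\|\}\qquad\text{for all }0\leq i<j.
\end{equation}
In case {\rm(B)} we also have $\inf_n\delta_n>0$.
\end{lemma}
\begin{proof}
Put $s_j=\|x_j-x_{j-1}\|$. In case (P), the definition of $x_{i+1}$ and the Lipschitz bound give, for all $y$,
\begin{equation}\label{EqDesc}
F(x_{i+1})+as_{i+1}^2\leq F(y)+C\|y-x_i\|^2,
\end{equation}
with $a=(1/\delta-L)/2$. In case (B), Armijo's condition gives (\ref{EqDesc}) for $y=x_i$, with $a=\alpha/(2\sup h)$. Armijo's condition holds for $\delta\leq2(1-\alpha)/L$, where $L$ is a local Lipschitz constant of $\nabla f$. So $\delta_n$ is bounded from below while $x_n$ is in a bounded set.

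The sequence has a cluster point, so the non-increasing sequence $F(x_n)$ is bounded from below, and $s_n\to0$. While $x_n$ is in a bounded set we have $\|R(z_n)\|\leq Cs_n$. Suppose $x_n\to p$ along a subsequence. Then $z_n\to z$ along it, where $z=p$ in case (B) and $z=p+p/\delta-\nabla f(p)$ in case (P). Hence $R(z)=0$ and $P(z)=p$. It follows that the cluster points of $\{x_n\}$ are isolated. Since $s_n\to0$, the whole sequence converges: otherwise it would have cluster points on all small spheres about $p$.

In case (P), lower semicontinuity and (\ref{EqSub}) give $F(p)\leq\lim F(x_n)=\lim\Ft(x_n)\leq\Ft(p)$. Thus $\Ft(p)=F(p)$.

In case (B), inequality (\ref{EqDesc}) now holds for all $y$ in a ball containing the sequence, because
\[
f(x_{i+1})+as_{i+1}^2\leq f(x_i)-\frac{\alpha\delta_i}{2}\|\nabla f(x_i)\|^2\leq f(y)+\Big(\frac L2+\frac1{2\alpha\delta_i}\Big)\|y-x_i\|^2.
\]
In both cases, take $y=x_l$ with $l>i$ in (\ref{EqDesc}). Add the inequalities $F(x_j)+as_j^2\leq F(x_{j-1})$ for $i+2\leq j\leq l$, and then also let $l\to\infty$. We get
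\begin{equation}\label{EqSum}
\sum_{j=i+1}^ls_j^2\leq C\|x_l-x_i\|^2,\qquad T_i:=\sum_{j>i}s_j^2\leq C\|x_i-p\|^2.
\end{equation}
By non-degeneracy, $\|z_j-z\|\leq Cs_j$ for large $j$. After increasing $C$ this holds for all $j\geq1$, since $s_j=0$ forces the sequence to be constant from $x_{j-1}$ on, and then $z_j=z$. With (\ref{EqSum}) this proves (\ref{EqAvoid}). Finally $T_i\leq Cs_i^2=C(T_{i-1}-T_i)$. So $T_i$ decays geometrically, and so does $\|x_i-p\|^2\leq CT_{i-1}$.
\end{proof}

\subsection{The random perturbation}
Fix a smooth $\psi\geq0$, supported in $[-2,2]^k$, such that
\begin{equation}\label{EqRep}
\sum_{a\in\mathbb{Z}^k}\ell(a)\psi(x-a)=\ell(x)\qquad\text{for every affine function }\ell.
\end{equation}
For instance, convolve $\prod_i\max\{1-|x_i|,0\}$ with an even mollifier. For $m\geq1$ let $n_m=2^{(k+2)m}$. Choose, independently and uniformly,
\[
\lambda\in[0,\eta],\quad v\in[-1,1]^k,\quad j_m\in\{n_m+1,\ldots,2n_m\},\quad c_{m,a}\in[-1,1]\ \ (a\in\mathbb{Z}^k).
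\]
Put $r_m=2^{-j_m}$, $\eps_m=\eta2^{-m}$ and $\varphi=\sum_{m\geq0}\varphi_m$, where
\[
\varphi_0(x)=\frac\lambda2\|x-v\|^2,\qquad\varphi_m(x)=\eps_mr_m^2\sum_{\|r_ma\|\leq m}c_{m,a}\,\psi(x/r_m-a).
\]
For $m\geq1$ and $0\leq i\leq3$, the derivatives of $\varphi_m$ of order $i$ are bounded by $C_k\eps_mr_m^{2-i}$. So $\varphi$ is $C^2$, with the norm bound stated in Theorem \ref{ThmMain}. Also
\begin{equation}\label{EqGap}
r_m/r_{m-1}\leq2^{-n_m/2}=o(\eps_m).
\end{equation}
We say that $x$ {\bf sees} the index $a$ of layer $m$ if $x/r_m-a\in[-2,2]^k$. Two points more than $4\sqrt k\,r_m$ apart see no common index.

From now on $f=f_0+\varphi$. We write $R^m=R-\nabla\varphi_m\circ P$ for the map $R$ with layer $m$ removed.

\begin{lemma}\label{LemGen}
Almost surely, every zero $z$ of $R$ is non-degenerate and satisfies:

(i) $A_{R^m}(z,\Lambda r_m)+A_Q(z,\Lambda r_m)=o(\eps_m)$ as $m\to\infty$, for every $\Lambda>0$;

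(ii) if $P(z)=x_0$, then $S=0$;

(iii) in case {\rm(B)}, $I-\beta^jh(z)N$ is invertible for all $j\geq0$.

Moreover, in case {\rm(B)}, almost surely no $x_n$ is a critical point of $f$.
\end{lemma}
\begin{proof}
Let $Y=(P,\nabla f_0\circ P)$, which is not random. The windows for the $j_m$ are disjoint, and $n_m\eps_m^{k+2}=\eta^{k+2}$. So by Lemma \ref{LemFlat}, for almost every $z$ and all $s\in\mathbb{N}$,
\[
\mathbb{E}\sum_m\Big(\frac{A_Y(z,2^sr_m)}{\eps_m}\Big)^{k+2}\leq\eta^{-k-2}\sum_{j\geq0}A_Y(z,2^{s-j})^{k+2}<\infty.
\]
By Fubini's theorem, for almost every choice of the scales, almost every $z$ satisfies $A_Y(z,\Lambda r_m)=o(\eps_m)$ for all $\Lambda$.

Such a $z$ satisfies (i), whatever the other variables are. Indeed, on a ball of radius $\Lambda r_m$ the map $\sum_{l<m}\nabla\varphi_l$ is within $O(r_m^2/r_{m-1})$ of an affine map with bounded linear part. Also $\sum_{l>m}\nabla\varphi_l=O(\eps_mr_{m+1})$. Both errors are $o(\eps_mr_m)$ by (\ref{EqGap}).

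Fix such scales and all the $c_{m,a}$. At almost every $z$, the map $Y$ is differentiable, hence so is $R$, and (ii) holds. In case (B), $DR(z)$ is $\lambda I$ plus a matrix independent of $\lambda$ and $v$. So for each such $z$, condition (iii) excludes only countably many $\lambda$. Thus for almost every $\lambda>0$ all these properties hold outside a null set $\mathcal N$ independent of $v$.

Write $R=R_0-\lambda v$. The image under $R_0$ of $\mathcal N\cup\{\det DR_0=0\}$ is null, so almost surely it does not contain $\lambda v$. This proves the first assertion. Fubini's theorem applies because the exceptional event is the projection of a Borel set, hence measurable.

For the last assertion, fix the scales and integers $i_0,\ldots,i_{n-1}\geq0$. Put $y_0=x_0$ and $y_{l+1}=y_l-\beta^{i_l}h(y_l)\nabla f(y_l)$. Suppose that $y_n$ is the first critical point on this path. Then it differs from the earlier points. By (\ref{EqRep}), for large $m$ there is an index $a$ of layer $m$ with $\nabla\psi(y_n/r_m-a)\neq0$ which is seen by none of $y_0,\ldots,y_{n-1}$.

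Given $m,a$ and all other variables, this can happen for at most one value of $c_{m,a}$: two values would give the same path but different gradients at $y_n$. A countable union of these null events covers the event that some $x_n$ is critical.
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}}
Let $\mathcal A$ be the event that the conclusions of Lemma \ref{LemGen} hold, that $\delta\Lip(\nabla f)<1$ in case (P), and that property (M) fails. We must show that $\mathcal A$ is null. By Fubini's theorem we may fix $\lambda$, $v$ and the scales.

{\bf Step 1: Uniform constants.} On $\mathcal A$, Lemma \ref{LemConv} applies, and the limit $p$ is not a strong local minimum of $F$. Since $\Ft\leq F$ with equality at $p$, it is not one of $\Ft$ either. By Lemma \ref{LemSecond}, $MN^{-1}$ has an eigenvalue $\nu_0\leq0$ and $S\neq0$. In particular $p\neq x_0$. Hence there are an integer $K>|\nu_0|$ and a ball $D$ with rational centre and radius such that:

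(a) $z\in D$, $\|z'-z\|\leq K\|R(z')\|$ for all $z'\in D$, and $\|x_0-p\|\geq1/K$;

(b) inequality (\ref{EqAvoid}) holds;

(c) in case (B), $1/K\leq\delta_n\leq K$ and $\|x_n-p\|\leq K\|x_{n+1}-p\|$ for all $n$.

For large $n$, the last inequality follows from Lemma \ref{LemGen}(iii) and the continuity of $h$. For the remaining $n$ it follows from $x_{n+1}\neq p$.

Put
\[
\Lambda_1=4\sqrt k(K+1)+1,\qquad\Lambda_2=K^2(\Lambda_1+4),\qquad\Lambda_3=\Lambda_2+2\sqrt k.
\]
In case (B), let $J\geq1$ be an integer bounding the number of terms in $[1/K,K]$ of any geometric progression with ratio $\beta$. In case (P), let $J=1$. Let $\kappa\in(0,1/4)$ be a small number, depending only on $k,K,J$, which will be fixed in Step 3. For all $m$ beyond some $m_0$:

(d) on the closed ball of radius $\Lambda_2r_m$ about $z$, the maps $R^m$ and $Q$ are within $\kappa\eps_mr_m$ of affine maps with linear parts $N_m$ and $M_m$, and there are a unit vector $e\in\mathbb{C}^k$ and $\nu\in\mathbb{C}$ with
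\[
e^TM_m=\nu e^TN_m,\qquad|\nu|\leq K,\qquad\operatorname{Re}\nu\leq\frac1{4K}.
\]
Indeed, Lemma \ref{LemGen}(i) provides the affine maps. Since $R-R^m=o(r_m)$, differentiability at $z$ gives $N_m\to N$ and $M_m\to M$. So $M_mN_m^{-1}$ has an eigenvalue tending to $\nu_0$.

Let $\mathcal B=\mathcal B(K,D,m_0)$ be the Borel event that $z_n$ converges to a zero $z$ of $R$, that (a)--(c) hold, and that (d) holds for all $m\geq m_0$. Countably many such events cover $\mathcal A$.

{\bf Claim.} There is $c_*>0$ such that, for all large $m$ and all values of the coefficients outside layer $m$, the conditional probability of $\mathcal B$ is at most $1-c_*$.

The Claim gives $\mathbb{P}(\mathcal B\mid\text{layers }1,\ldots,m-1)\leq1-c_*$ for large $m$. By L\'evy's zero-one law, the left hand side tends almost surely to the indicator of $\mathcal B$. Hence $\mathbb{P}(\mathcal B)=0$, and it remains to prove the Claim.

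{\bf Step 2: Changing the future without changing the past.} Fix a large $m$ and all other layers. Write $r=r_m$, $\eps=\eps_m$ and $c=(c_a)$ for the coefficients of layer $m$. Let $\mathcal B'$ be the set of those $c$ for which $\mathcal B$ occurs. We may assume that it contains a point $c^\circ$, with limits $z^\circ,p^\circ$. We use throughout the affine maps and the pair $e,\nu$ given by (d) for $c^\circ$. This is legitimate because $R^m$ and $Q$ do not depend on $c$.

Changing $c$ changes $R$ by at most $C_k\eps r$. By (a), for large $m$ the limits $z,p$ of every $c\in\mathcal B'$ satisfy
\begin{equation}\label{EqClose}
\|p-p^\circ\|\leq\|z-z^\circ\|\leq KC_k\eps r\leq r.
\end{equation}
Let $Z=\{a\in\mathbb{Z}^k:\|ra-p^\circ\|\leq\Lambda_3r\}$. It has at most $n_*=(2\Lambda_3+1)^k$ elements. For $m$ large in terms of $K$ and $D$, all of them occur in the sum defining $\varphi_m$, and $\Lambda_1r<1/K$.

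Let $\mathcal L=\{c:c_a\leq0\text{ for all }a\in Z\}$, and take $c\in\mathcal B'\cap\mathcal L$. Let $\tau$ be the first $n$ with $\|x_n-p^\circ\|\leq\Lambda_1r$. By (a) and (\ref{EqClose}), $1\leq\tau<\infty$. Let $Z(c)$ be the set of indices in $Z$ seen by none of $x_0,\ldots,x_{\tau-1}$.

Call $c'$ a {\bf modification} of $c$ if $c'_a\geq0$ for $a\in Z(c)$ and $c'_a=c_a$ otherwise. Its data are marked by primes. Since $\psi\geq0$, the cost function of $c'$ is everywhere at least that of $c$. The two have the same values and gradients at $x_0,\ldots,x_{\tau-1}$. So in case (B), rejected trial steps stay rejected, and the accepted steps leading to $x_1,\ldots,x_{\tau-1}$ stay accepted. In both cases we get
\[
x'_n=x_n\qquad\text{for }n<\tau.
\]
In case (P) we also get $x'_\tau=x_\tau$ and $z'_\tau=z_\tau$.

Now suppose that the modification $c'$ lies in $\mathcal B'$. By (c), there are at most $J$ possibilities for $z'_\tau$, given $c$. Put $\tau_1=\tau$ in case (B) and $\tau_1=\tau+1$ in case (P). The choice of $\tau$, (\ref{EqClose}) and (c) give $\|x'_{\tau_1-1}-p'\|\leq K(\Lambda_1+1)r+2r$. Then (b) gives
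\begin{equation}\label{EqStay}
\|z'_n-z^\circ\|\leq\Lambda_2r\quad(n\geq\tau_1),\qquad\|x'_n-p^\circ\|\leq\Lambda_2r\quad(n\geq\tau).
\end{equation}
For $i<\tau\leq n$, property (b) also gives
\[
(\Lambda_1-1)r<\|x_i-p'\|\leq\|x_i-x'_n\|+\|z'_n-z'\|\leq(K+1)\|x_i-x'_n\|.
\]
So $\|x_i-x'_n\|>4\sqrt k\,r$. Together with (\ref{EqStay}), this shows that
\begin{equation}\label{EqFresh}
\text{for }n\geq\tau,\text{ every index seen by }x'_n\text{ belongs to }Z(c).
\end{equation}

{\bf Step 3: One of $J+1$ slopes prevents convergence.} Choose a coordinate unit vector $d$ with $|e^Td|\geq1/\sqrt k$. For $l=0,\ldots,J$, let $E_l$ be the box of modifications of $c$ defined by
\[
\Big|c'_a-\frac12-\frac{l\,\langle d,a-p^\circ/r\rangle}{4J\Lambda_3}\Big|\leq\kappa\qquad\text{for all }a\in Z(c).
\]
These intervals lie in $[0,1]$. We show that some $E_l$ is disjoint from $\mathcal B'$. Below, $X\approx X'$ means $\|X-X'\|\leq C\kappa\eps r$, with $C$ depending only on $k$ and $K$.

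Let $c'\in E_l\cap\mathcal B'$. By (\ref{EqRep}) and (\ref{EqFresh}),
\begin{equation}\label{EqSlope}
R'(z'_n)\approx R^m(z'_n)+b_l\quad(n\geq\tau),\qquad\text{where }b_l=\frac{l\eps r}{4J\Lambda_3}\,d.
\end{equation}
Put $u'_n=e^TR'(z'_n)$. For $n\geq\tau_1$, by (d), (\ref{EqStay}) and (\ref{EqSlope}),
\[
e^T\big(Q(z'_{n+1})-Q(z'_n)\big)\approx\nu e^TN_m(z'_{n+1}-z'_n)\approx\nu(u'_{n+1}-u'_n).
\]
Hence (\ref{EqIter}) becomes $(1-\mu_n)u'_n\approx-\mu_nu'_{n+1}$, where $\mu_n=t'_n\nu$. We have $|\mu_n|\leq K^2$ and $\operatorname{Re}\mu_n\leq1/4$, so $|1-\mu_n|^2\geq|\mu_n|^2+1/2$. Therefore
\[
|u'_n|\leq\theta|u'_{n+1}|+C\kappa\eps r,\qquad\theta=\Big(\frac{K^4}{K^4+1/2}\Big)^{1/2}<1.
\]
The sequence $u'_n$ is bounded. Taking suprema, we find
\begin{equation}\label{EqZero}
u'_n\approx0\qquad\text{for all }n\geq\tau_1.
\end{equation}

Suppose that all $J+1$ boxes meet $\mathcal B'$. Then there are $c'\in E_{l'}\cap\mathcal B'$ and $c''\in E_{l''}\cap\mathcal B'$ with $l'\neq l''$ and $z'_\tau=z''_\tau$. Put $b=e^T(b_{l'}-b_{l''})$. By (\ref{EqSlope}), $u'_\tau-u''_\tau\approx b$.

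In case (B), (\ref{EqZero}) gives $b\approx0$ at once. In case (P), subtract the two equations (\ref{EqIter}) at time $\tau$, and use (d), (\ref{EqSlope}) and (\ref{EqZero}):
\begin{align*}
-b&\approx e^T\big(Q(z'_{\tau+1})-Q(z''_{\tau+1})\big)\approx\nu e^TN_m(z'_{\tau+1}-z''_{\tau+1})\\
&\approx\nu(u'_{\tau+1}-u''_{\tau+1}-b)\approx-\nu b.
\end{align*}
Since $|1-\nu|\geq3/4$, again $b\approx0$. But $|b|\geq\eps r/(4J\Lambda_3\sqrt k)$. This is a contradiction once $\kappa$ is small in terms of $k,K,J$, and we fix such a $\kappa$.

{\bf Step 4: Counting.} The set $\mathcal L$ has probability at least $2^{-n_*}$. If at least half of it lies outside $\mathcal B'$, the complement of $\mathcal B'$ has probability at least $2^{-n_*-1}$.

Otherwise there is $Z'\subset Z$ such that $\{c\in\mathcal B'\cap\mathcal L:Z(c)=Z'\}$ has probability at least $2^{-2n_*-1}$. Its projection to the coordinates outside $Z'$ has at least this probability. Over each point of the projection, Step 3 gives a box which misses $\mathcal B'$ and has conditional probability $\kappa^{|Z'|}$. By Fubini's theorem the Claim holds, in either case, with $c_*=2^{-2n_*-1}\kappa^{n_*}$. This number does not depend on $m$. \qed

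\subsection{Proofs of Theorems \ref{ThmB} and \ref{ThmP}}
The parameters of $\varphi$ range over a compact product space. The function $\varphi$ depends continuously on them as an element of $C^{1,1}$, of $C^{1,1}_{loc}$ and of $C^2$. So its law has compact support in each of these spaces.

The set of pairs $(f,x_0)$ for which (M) fails is Borel, even for the separable topology of locally uniform $C^1$ convergence. Hence the set $\mathcal E$ of those $f$ for which (M) fails on a set of $x_0$ of positive measure is Borel. In case (P) we include the condition $\delta\Lip(\nabla f)<1$ in the definition of $\mathcal E$. Theorem \ref{ThmMain} and Fubini's theorem give $\mathbb{P}(f_0+\varphi\in\mathcal E)=0$ for every $f_0$. Thus $\mathcal E$ is shy. \qed

\subsection{Some examples}\label{SecEx}
{\bf Example 1: A non-degenerate saddle which attracts an open set.} Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
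\[
f(x,y)=\frac{x^2-y^2}{2}+2y^2\chi(y/x^2),
\]
where the last term is $0$ for $x=0$. This term has the form $x^4\sigma(y/x^2)$, with $\sigma$ smooth and compactly supported. Near the origin its gradient is $O(x^2)$ and its second derivatives are bounded. So $f\in C^{1,1}_{loc}$ is twice differentiable everywhere, and $\nabla^2f(0)=\operatorname{diag}(1,-1)$.

On the open set $|y|<x^2$ we have $f=(x^2+3y^2)/2$. There, a step with learning rate $\delta\leq1/3$ multiplies $x$ by $1-\delta$ and $y$ by $1-3\delta\in[0,(1-\delta)^2]$. The set is therefore invariant. For every $h\leq1/3$, method (B) converges from all its points to the saddle. Thus the $C^2$ hypothesis of \cite{LSJR,PP,T} cannot be weakened to twice differentiability, and non-degeneracy alone does not yield Theorem \ref{ThmB}.

{\bf Example 2: Baire category gives the opposite answer.} Fix $x_0$, $L>0$ and $\delta<1/L$. Let $X$ be the set of nonnegative functions with $L$-Lipschitz gradient, with the completely metrisable topology of locally uniform $C^1$ convergence. For a residual set of $f\in X$, Standard GD from $x_0$ converges to a point which is {\bf not} a local minimum.

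To see this, let $O_j$ be the set of $f$ for which there are a closed ball $V$ and a point $y$ with the following properties: $\operatorname{diam}(V\cup\{y\})<1/j$, the GD map sends $V$ into its interior, some iterate lies in this interior, and $f(y)<\min_Vf$. Each $O_j$ is open, and every $f\in\bigcap_jO_j$ behaves as stated. It remains to prove that $O_j$ is dense.

Mollify $f$, multiply it by a number slightly less than $1$, add a small constant, and apply Theorem \ref{ThmMain} with small $\eta$. We may then assume that $f\in C^2$, $\inf f>0$, $\Lip(\nabla f)<L$, and $x_n\to p$ with $\nabla^2f(p)$ positive definite. After a $C^2$-small change, $f=f(p)+q$ near $p$, where $q$ is a quadratic form in $x-p$.

Near $p$, replace $q$ by $\chi(q)$. Here $\chi$ is smooth and convex, $\chi(t)=t$ for $t\geq t_0$, $\chi'=a$ near $0$, and $t\chi''(t)$ is uniformly small. The numbers $t_0,a>0$ can be arbitrarily small, and the new function lies in $X$. Near $p$, each step multiplies each eigen-coordinate of $x-p$ by a positive factor bounded away from $1$. So the sequence still tends to $p$, and eventually stays in a closed half-space with $p$ on its boundary.

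In the opposite half-space, subtract a bump of radius $\varrho/2$ and height $aL\varrho^2$, centred at the point $y$ at normal distance $\varrho$ from $p$. For small $a$, and then small $\varrho$, the function stays in $X$, the sequence is unchanged, and $f(y)<f(p)$. A small ball $V$ about $p$ shows that $f\in O_j$.

\section{Conclusions}
For almost every cost function, a Lipschitz gradient is enough for bounded runs of Standard, Backtracking and Proximal GD to converge to a local minimum. The algorithms need no change. The results are asymptotic: they do not bound the time spent near saddle points, and they do not certify any given unperturbed function.

{\bf Future work.}

First direction: The perturbation $\varphi$ has infinitely many parameters. We do not know whether a random linear term alone suffices for Standard GD with $\delta<1/L$, for every $f_0\in C^{1,1}$ and almost every initial point.

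Second direction: The proof uses monotone descent through (\ref{EqAvoid}). Momentum methods may pass close to their limit and then leave it, so they need another argument.

\section{Appendix: Overview of previous results}
{\bf Smooth cost functions.} Lee, Simchowitz, Jordan and Recht \cite{LSJR}, and Panageas and Piliouras \cite{PP}, proved that Standard GD with $\delta<1/L$ avoids strict saddles of $C^2$ functions from almost every initial point. Truong \cite{T} removed the global Lipschitz bound by means of a smooth learning rate, keeping $C^2$ regularity near the saddles. Mu\c sat and Boumal treated $C^2$ functions with a modified Armijo rule \cite{MB1} and with prescribed variable learning rates \cite{MB2}. Cheridito, Jentzen and Rossmannek \cite{CJR} relaxed the regularity assumptions so as to treat shallow ReLU networks. These works rest on centre-stable manifold theorems. They apply to every function in their class, whereas Theorem \ref{ThmB} applies to almost every function with locally Lipschitz gradient.

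{\bf Nonsmooth cost functions.} The closest result to Theorem \ref{ThmP} is due to Davis and Drusvyatskiy \cite{DD}. For a semi-algebraic weakly convex function and almost every linear perturbation, they show that randomly initialised damped proximal methods converge only to local minimisers. They also give a $C^1$ function for which a point of quadratic descent attracts a set of positive measure. Example 1 is a twice differentiable instance of that phenomenon. Stochastic subgradient methods are treated in \cite{BHS,DDJ}. All these arguments use smooth active manifolds. Theorem \ref{ThmP} needs neither such manifolds nor weak convexity, at the price of a larger family of perturbations.

{\bf Tools.} Lemma \ref{LemFlat} comes from \cite{D}. The map $R$ is a version of Robinson's normal map \cite{Rob}, applied to the proximal hull of $g$ \cite{RW}. Second derivatives obtained from the Lipschitz structure of monotone graphs, as in Lemma \ref{LemSecond}, go back to Rockafellar \cite{Roc}. The linear rate in Lemma \ref{LemConv} follows the error bound method of Luo and Tseng \cite{LT}. Repeated random pushes were used to exclude unstable limits by Pemantle \cite{Pem}. Here the algorithm is deterministic, and the pushes come from the cost function.

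\begin{thebibliography}{99}
\bibitem{A} L. Armijo, \emph{Minimization of functions having Lipschitz continuous first partial derivatives}, Pacific J. Math. 16 (1966).
\bibitem{BHS} P. Bianchi, W. Hachem and S. Schechtman, \emph{Stochastic subgradient descent escapes active strict saddles on weakly convex functions}, Math. Oper. Res. 49 (2024).
\bibitem{CJR} P. Cheridito, A. Jentzen and F. Rossmannek, \emph{Gradient descent provably escapes saddle points in the training of shallow ReLU networks}, arXiv:2208.02083.
\bibitem{C} J. P. R. Christensen, \emph{On sets of Haar measure zero in abelian Polish groups}, Israel J. Math. 13 (1972).
\bibitem{DD} D. Davis and D. Drusvyatskiy, \emph{Proximal methods avoid active strict saddles of weakly convex functions}, Found. Comput. Math. 22 (2022).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, \emph{Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization}, arXiv:2108.11832.
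\bibitem{D} J. R. Dorronsoro, \emph{A characterization of potential spaces}, Proc. Amer. Math. Soc. 95 (1985).
\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure theory and fine properties of functions}, CRC Press, 1992.
\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, \emph{Gradient descent converges to minimizers}, arXiv:1602.04915.
\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res. 46 (1993).
\bibitem{MB1} A.-A. Mu\c sat and N. Boumal, \emph{Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.
\bibitem{MB2} A.-A. Mu\c sat and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782.
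\bibitem{PP} I. Panageas and G. Piliouras, \emph{Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, arXiv:1605.00405.
\bibitem{Pem} R. Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab. 18 (1990).
\bibitem{Rob} S. M. Robinson, \emph{Normal maps induced by linear transformations}, Math. Oper. Res. 17 (1992).
\bibitem{Roc} R. T. Rockafellar, \emph{Maximal monotone relations and the second derivatives of nonsmooth functions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 2 (1985).
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational analysis}, Springer, 1998.
\bibitem{T} T. T. Truong, \emph{Convergence to minima for the continuous version of Backtracking Gradient Descent}, arXiv preprint, November 2019.
\bibitem{TN} T. T. Truong and T. H. Nguyen, \emph{Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning}, arXiv:1808.05160.
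\end{thebibliography}
\end{document}
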